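# Efficient Combination of Nested Regression Models under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how accurately the mean of a heteroskedastic regression can be estimated from a nested list of approximating models, and whether averaging generalized least squares (GLS) estimators achieves that accuracy. The design is fixed and arbitrary, and the loss is the squared error of the fit. We study a bound that depends on the mean only through the approximation errors of the models. Suppose that the variances are bounded above and away from zero and that the bound diverges. Under normal errors, no estimator asymptotically improves on the bound uniformly over the means whose approximation errors are no larger. Under sub-Gaussian errors, a feasible estimator attains the bound without knowing these approximation errors and with no restriction on the number or sizes of the models. It requires a uniformly consistent variance estimator of limited complexity, but no particular rate. The bound never exceeds the risk of the best least squares average. Least squares averaging and GLS averaging can both exceed it, at the same mean, by a factor proportional to the ratio of the largest to the smallest variance, and this order is the worst possible.

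JEL classification: C13, C14, C52

Keywords: model averaging, GLS, efficiency bound, adaptive estimation, Mallows' $C_p$

## 1 Introduction

Model averaging has become a standard response to uncertainty about which regressors to use. Its main frequentist justification is the theorem of Hansen (2007), which builds on Li (1987): the weights that minimize a Mallows criterion do asymptotically as well as the best weights. Hansen and Racine (2012) and Liu and Okui (2013) prove such theorems for least squares averages under heteroskedasticity. Liu, Okui and Yoshimura (2013) average GLS estimators instead, on the ground that these have smaller variances. Their published version (2016) allows nonparametric variance estimates, and Cheng, Ing and Yu (2015) treat serially correlated errors.

Each of these theorems compares an average with other averages of the same fits. None says which fits should be averaged, or whether averaging is the best use of the models. Under homoskedasticity this matters little, because Mallows averaging attains the exact minimax risk over ellipsoids (Peng, Li and Yang, 2025). Under heteroskedasticity there is a conflict. In a misspecified model, least squares has the smaller bias and GLS the smaller variance, and either can have the smaller risk (see Long, 2017).

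This paper determines how much can be gained from heteroskedasticity and constructs an estimator that realizes the gain. The squared bias of a least squares average is a weighted sum of the approximation errors of the models. We treat such a weighted sum as a budget for the bias, and take the linear estimator of smallest variance that respects it. Optimizing over the weights gives a number $R^*(\mu)$ for each mean vector $\mu$. Under homoskedasticity it equals the risk of the best least squares average.

We obtain three results. Let $\kappa$ be the ratio of the largest to the smallest variance. The first two results hold when $\kappa$ is bounded and $R^*(\mu)$ diverges relative to the largest variance. They also hold for growing $\kappa$ under a logarithmic condition.

First, $R^*(\mu)$ is an efficiency bound with the exact constant. Under normal errors it is asymptotically the minimax risk, among all estimators, over the means that every candidate model approximates at least as well as it approximates $\mu$.

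Second, under sub-Gaussian errors a feasible estimator attains the bound without knowing the approximation errors. This is the main result. It rests on a finite sample inequality whose remainder can be bounded independently of the sample size, the design and the number of models. The variances may be estimated from the same data at an arbitrarily slow rate, provided that the estimator does not take too many values.

Third, averaging is in general inefficient. There are designs in which every convex combination of the least squares and GLS fits has risk at least $\kappa R^*(\mu)/60$, and neither method is ever worse than $\kappa R^*(\mu)$ at its best weights. In the worst case, therefore, GLS averaging loses as much, in order of magnitude, as ignoring heteroskedasticity. We also give conditions under which GLS averaging does attain the bound.

The closest earlier work is that of Juditsky and Nemirovski (2018) on linear estimation over intersections of ellipsoids. Our $R^*(\mu)$ is the value of their semidefinite program for our class of means, and Lemma 3 is a case of their duality lemma. Their general guarantee loses a logarithmic factor and takes both the class and the error covariance as known. For nested models we obtain the exact constant and adapt to both. The use of a Gaussian prior in the lower bound goes back to Pinsker (1980). Efromovich and Pinsker (1996) obtain exact adaptive results under heteroskedasticity for Sobolev classes of functions of one variable.

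Oracle inequalities for a given finite list of linear estimators are well understood (Arlot and Bach, 2009; Bellec, 2018; Peng, 2026), and our selection step uses their standard concentration argument. Kneip (1994) obtains a dimension-free inequality for ordered smoothers, which commute. The efficient estimators here need not commute or be ordered. The main technical contribution is Lemma 1, which shows that they can nevertheless be reduced to a list whose length does not depend on the dimension.

Section 2 defines the bound. Section 3 shows that it cannot be improved and can be attained. Section 4 compares it with existing methods, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model averaging and bias budgets

We condition on the regressors and observe
$$Y=\mu+e\in\mathbb R^n,\qquad E(e)=0,\qquad E(ee')=\Omega .$$
The matrix $\Omega$ is positive definite. Heteroskedasticity corresponds to a diagonal $\Omega$, but we do not require this. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For a positive definite $D$, let
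$$\kappa_D=\|D\|\|D^{-1}\|,\qquad \langle L_1,L_2\rangle_D=tr(L_1DL_2'),\qquad |L|_D^2=\langle L,L\rangle_D .$$
Put $\bar\sigma^2=\|\Omega\|$ and $\kappa=\kappa_\Omega$. The loss is $\|\hat\mu-\mu\|^2$, so a linear estimator $LY$ has risk $\|(I-L)\mu\|^2+|L|_\Omega^2$.

There are $M$ nested models, whose regressor matrices $X_m$ have full column ranks $1\le k_1<\dots<k_M<n$. Let $P_m$ be the orthogonal projection on the columns of $X_m$, and let $G_{m,D}=X_m(X_m'D^{-1}X_m)^{-1}X_m'D^{-1}$. We add the null model, $P_0=G_{0,D}=0$, and the saturated model, $P_{M+1}=G_{M+1,D}=I$, with $k_0=0$ and $k_{M+1}=n$.

For $W=(w_0,\dots,w_{M+1})$ in the unit simplex $\mathcal H$, the least squares and GLS averages use the matrices
$$P(W)=\sum_m w_mP_m,\qquad G_D(W)=\sum_m w_mG_{m,D}.$$
Let $R_{LS}(\mu)$ and $R_{GLS}(\mu)$ be the smallest risks of $P(W)Y$ and $G_\Omega(W)Y$ over $\mathcal H$.

The approximation error of model $m$ is $b_m(\mu)=\|(I-P_m)\mu\|^2$. We measure the difficulty of estimating $\mu$ by the minimax risk over
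$$\mathcal B(\mu)=\{\nu\in\mathbb R^n:\ b_m(\nu)\le b_m(\mu),\ m=0,\dots,M\}.$$

Let $\Delta_j=P_j-P_{j-1}$ and $\lambda_j=\sum_{m\ge j}w_m$. Then $P(W)=\sum_{j\ge1}\lambda_j\Delta_j$, and
$$(I-P(W))^2=\sum_{m=0}^Ma_m(W)(I-P_m),\qquad a_m(W)=(1-\lambda_{m+1})^2-(1-\lambda_m)^2\ge0. \tag{1}$$
The squared bias of a least squares average is thus $\sum_ma_m(W)b_m(\mu)$. We allow arbitrary nonnegative weights on the approximation errors and define the set of *bias budgets*
$$\mathcal A=\Big\{\sum_{m=0}^Ma_m(I-P_m):a_m\ge0\Big\}=\Big\{\sum_{j=1}^{M+1}\alpha_j\Delta_j:0\le\alpha_1\le\dots\le\alpha_{M+1}\Big\}.$$
The linear estimators that respect a budget $A$ at every mean form the compact convex set $\mathcal C(A)=\{L:(I-L)'(I-L)\preceq A\}$. Define
$$L_D(A)=\arg\min_{L\in\mathcal C(A)}|L|_D^2,\qquad V_D(A)=|L_D(A)|_D^2 .$$
The minimizer is unique and solves a semidefinite program.

This family connects the two existing approaches. If $A=(I-P(W))^2$, then $L_\Omega(A)$ has no larger squared bias and no larger variance than $P(W)$. If $A=\kappa(I-P_m)$, then $\mathcal C(A)$ contains $G_{m,\Omega}$ and all its members are unbiased in model $m$, so $L_\Omega(A)=G_{m,\Omega}$ by Aitken's theorem.

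Our bound is
$$R^*(\mu)=\inf_{A\in\mathcal A}\{\mu'A\mu+V_\Omega(A)\}. \tag{2}$$
Since $\nu'A\nu\le\mu'A\mu$ on $\mathcal B(\mu)$, the minimax risk over $\mathcal B(\mu)$ is at most $R^*(\mu)$.

## 3 The efficiency bound and its attainment

Section 3.1 gives the lower bound and Section 3.2 the feasible estimator. Throughout, $\varepsilon$ is a tolerance such that $1/\varepsilon$ is an integer of at least 10.

### 3.1 A lower bound for all estimators

**Theorem 1.** *Suppose that $e\sim N(0,\Omega)$. Let $J=\min\{M+1,\lceil5\varepsilon^{-1}\log(\kappa/\varepsilon)\rceil\}$, and suppose that*
$$R^*(\mu)\ge16\,\bar\sigma^2\varepsilon^{-3}J\log((J+1)/\varepsilon). \tag{3}$$
*Then every estimator $\tilde\mu$ satisfies*
$$\sup_{\nu\in\mathcal B(\mu)}P_\nu\big(\|\tilde\mu-\nu\|^2>(1-7\varepsilon)R^*(\mu)\big)\ge1-\varepsilon .$$
*In particular, the minimax risk over $\mathcal B(\mu)$ lies between $(1-8\varepsilon)R^*(\mu)$ and $R^*(\mu)$.*

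The estimator $\tilde\mu$ may be nonlinear and may use $\Omega$ and all the approximation errors. For fixed $\varepsilon$ and large $\kappa$, condition (3) asks at most that $R^*(\mu)/\bar\sigma^2$ exceed a multiple of $\log\kappa\,\log\log\kappa$. Some dependence on $\kappa$ is unavoidable. Appendix A.7 gives an example in which $R^*(\mu)/\bar\sigma^2$ diverges at the order $\log\kappa$ and the minimax risk stays below $0.92R^*(\mu)$.

### 3.2 A Mallows criterion that attains the bound

The best budget in (2) depends on $\mu$. Estimating each $b_m(\mu)$ from a residual sum of squares gives errors of order $\bar\sigma^2\sqrt n$, which can be far larger than $R^*(\mu)$. We therefore compare the estimators themselves by a Mallows criterion. The next lemma supplies a short enough list.

**Lemma 1.** *Let $D$ be positive definite and $r\ge1$. From $D$ and the regressors one can construct a finite set $\mathcal A_r(D)\subset\mathcal A$ with the following properties.*

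*(i) For every $A\in\mathcal A$ with $V_D(A)\le r\|D\|$, some $A^-\in\mathcal A_r(D)$ satisfies*
$$A^-\preceq(1+\varepsilon)^3A,\qquad V_D(A^-)\le V_D(A)+4\varepsilon r\|D\| .$$

*(ii) For an absolute constant $C$,*
$$\log|\mathcal A_r(D)|\le C\min\big\{(\kappa_D/\varepsilon)^8\log(2r),\ \varepsilon^{-1}\log(\kappa_D/\varepsilon)\log(M+2)\big\}.$$

Let $\mathcal H(\varepsilon)$ be the set of weight vectors whose entries are multiples of $\varepsilon$. For $r\in\{1,2,4,\dots\}$, let
$$\mathcal L_r(D)=\{L_D((1+\varepsilon)A):A\in\mathcal A_r(D)\}\ \cup\ \{G_D(W):W\in\mathcal H(\varepsilon),\ |G_D(W)|_D^2\le r\|D\|\}.$$
The GLS averages are not needed to attain the bound. We include them so that nothing is lost at a mean where one of them happens to do better.

Given an estimate $\hat\Omega$, choose $(\hat L,\hat r)$ to minimize
$$C_p(L,r)=\|Y-LY\|^2+2(1+\varepsilon^2)\,tr(L\hat\Omega)+\varepsilon r\|\hat\Omega\|,\qquad L\in\mathcal L_r(\hat\Omega),$$
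and set $\hat\mu=\hat LY$. The factor $1+\varepsilon^2$ guards against underestimated variances. The last term pays for the length of the list.

We use the following assumption on the errors.

**Assumption 1.** *$e=\Gamma\zeta$, where $\Gamma$ is $n\times n$ with $\Gamma\Gamma'=\Omega$, and the $\zeta_i$ are independent with mean zero, variance one and $E\exp(\zeta_i^2/c_0^2)\le2$ for a constant $c_0$.*

Put
$$\Lambda=\min\{\kappa^{10},\ \log(2\kappa)\log(M+2)\}.$$

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\mathcal D$ be a nonrandom finite set of positive definite matrices, each satisfying $\|D^{-1}\Omega-I\|\le\varepsilon^2$. For every $\mu$ and $t>0$, with probability at least $1-16e^{-t}-P(\hat\Omega\notin\mathcal D)$,*
$$\|\hat\mu-\mu\|^2\le(1+C\varepsilon)\min\Big\{R^*(\mu),\ \min_{W\in\mathcal H(\varepsilon)}\|G_{\hat\Omega}(W)Y-\mu\|^2\Big\}+C\bar\sigma^2\Big(\frac{\Lambda}{\varepsilon^{10}}+\frac{t+\log|\mathcal D|}{\varepsilon}\Big),$$
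*where $C$ depends only on $c_0$.*

The set $\mathcal D$ is not used by the estimator, and $\hat\Omega$ may depend on $Y$ in any way. When $\Omega$ is known, we take $\mathcal D=\{\Omega\}$ and integrate over $t$ to get
$$E\|\hat\mu-\mu\|^2\le(1+C\varepsilon)R^*(\mu)+C\bar\sigma^2\varepsilon^{-10}\Lambda. \tag{4}$$

For the asymptotic statement, everything except $c_0$ may change with $n$. Let $\xi_n=R^*(\mu)/\bar\sigma^2$.

**Assumption 2.** *$\xi_n/\Lambda\to\infty$.*

**Assumption 3.** *There are $\delta_n\to0$ and nonrandom finite sets $\mathcal D_n$ of positive definite matrices satisfying $\|D^{-1}\Omega-I\|\le\delta_n$, such that $P(\hat\Omega\in\mathcal D_n)\to1$ and $\log|\mathcal D_n|=o(\xi_n)$.*

For bounded $\kappa$, Assumption 2 says only that $\xi_n\to\infty$, which is the analogue of the usual condition in this literature. If $\kappa$ grows polynomially in $n$, it suffices that $\xi_n/\log^2n\to\infty$. For diagonal matrices, Assumption 3 asks for uniform consistency of the variance ratios and limits the number of values that the estimator can take. There is no condition on the eigenvalues or leverages of the regressors, on $k_M$, or on $\|\mu\|$.

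**Theorem 3.** *Suppose that Assumptions 1, 2 and 3 hold. Let $\varepsilon_n\to0$ so slowly that $\varepsilon_n^2\ge\delta_n$ and $\varepsilon_n^{-10}(\Lambda+\log|\mathcal D_n|)=o(\xi_n)$. Then*
$$\|\hat\mu-\mu\|^2\le(1+o_p(1))R^*(\mu).$$
*If the errors are normal, then also*
$$\inf_{\tilde\mu}\sup_{\nu\in\mathcal B(\mu)}E_\nu\|\tilde\mu-\nu\|^2=(1+o(1))R^*(\mu).$$

Thus, to first order, nothing is lost by knowing neither the variances nor the approximation errors.

The results also cover any class $\mathcal F$ that contains $\mathcal B(\mu)$ whenever it contains $\mu$. Every ellipsoid $\{\mu:\mu'A\mu\le1\}$ with $A\in\mathcal A$ is such a class. If the errors are normal and Assumption 2 holds for $\sup_{\mathcal F}R^*$, then Theorem 1 and (4) show that this supremum is asymptotically the minimax risk over $\mathcal F$. This is Pinsker's theorem for an arbitrary design and error covariance.

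Assumption 3 can be met when the form of the heteroskedasticity is unknown.

**Proposition 1.** *Suppose that Assumption 1 holds and $\Omega=diag(v(z_1),\dots,v(z_n))$, where the $z_i\in[0,1]^d$ are observed and $v$ is a fixed continuous positive function. Divide $[0,1]^d$ into $p_n\to\infty$ equal cubes, and suppose that each holds at least $cn/p_n$ of the $z_i$, with $c>0$. In each cube, estimate the variance by the mean squared least squares residual from a model $m_n$, rounded to the nearest integer power of $1+1/p_n$. Then Assumption 3 holds if*
$$p_n(k_{m_n}+b_{m_n}(\mu)+\log n)=o(n)\quad\text{and}\quad p_n\log p_n=o(\xi_n).$$

## 4 Comparison with least squares and GLS averaging

This section compares the bound with the existing methods. Both are given their best weights, and GLS is given the true variances.

### 4.1 Worst cases

**Theorem 4.** *(i) For every design, $\Omega$ and $\mu$,*
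$$R^*(\mu)\le R_{LS}(\mu)\le\frac{(\kappa+1)^2}{4\kappa}R^*(\mu),\qquad R_{GLS}(\mu)\le\kappa R^*(\mu).$$
*The constant $(\kappa+1)^2/(4\kappa)$ cannot be reduced. If $\Omega$ commutes with every $P_m$, then $R^*(\mu)=R_{LS}(\mu)$.*

*(ii) For all integers $\kappa\ge4$ and $p\ge1$, there are a design with $n=2(\kappa+1)p$ and $M=2$, a diagonal $\Omega$ with entries $1$ and $1/\kappa$, and a mean $\mu$ with $R^*(\mu)\le5p$, at which every nonrandom convex combination of the fits $P_mY$ and $G_{m,\Omega}Y$ has risk at least $0.09\kappa p$.*

Under the assumptions of Theorem 3, part (i) shows that $\hat\mu$ is asymptotically never worse than the best least squares average. It also shows that, in terms of minimax risk, the largest gain available from modeling the variances is Kantorovich's constant. This constant is familiar from the comparison of least squares with GLS in a correctly specified model (see Bloomfield and Watson, 1975).

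Part (ii) shows that the two methods can fail together, even when the variances are bounded above and away from zero. When $\kappa$ grows, the failure affects the rate. With $\kappa=p$, every average has risk of order $n$, whereas (4) gives $\hat\mu$ with known $\Omega$ a risk of order $\sqrt n$.

These failures concern the unweighted loss. The loss $(\hat\mu-\mu)'\Omega^{-1}(\hat\mu-\mu)$, with known $\Omega$ and approximation errors measured in the same norm, is the case $\kappa=1$ after whitening the data. There the bound equals the risk of the best GLS average.

### 4.2 Designs in which GLS averaging is efficient

**Theorem 5.** *Suppose that $\kappa b_M(\mu)=o(R^*(\mu))$ and that, for some $h_n>0$ and $\eta_n\to0$,*
$$(1-\eta_n)h_nX_M'X_M\preceq X_M'\Omega^{-1}X_M\preceq(1+\eta_n)h_nX_M'X_M. \tag{5}$$
*Then $R^*(\mu)=(1+o(1))R_h(\mu)$, where*
$$R_h(\mu)=\min_{1\ge\lambda_1\ge\dots\ge\lambda_M\ge0}\ \sum_{j=1}^M\Big\{(1-\lambda_j)^2\|\Delta_j\mu\|^2+\frac{\lambda_j^2(k_j-k_{j-1})}{h_n}\Big\}.$$
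*Moreover, some GLS average has risk at most $(1+o(1))R^*(\mu)$ throughout $\mathcal B(\mu)$.*

Condition (5) says that the regressors are unrelated to the variances. For example, it holds with probability approaching one if the rows of $X_M$ are i.i.d. centered normal vectors drawn independently of $\Omega$, $\kappa$ is bounded and $k_M/n\to0$. In that case $h_n=tr(\Omega^{-1})/n$, and the bound is the homoskedastic averaging risk at the harmonic mean of the variances. When the largest model is also nearly correct, the expectation behind GLS averaging is right: under the assumptions of Theorems 3 and 5 with normal errors, no estimator has an asymptotically smaller maximum risk over $\mathcal B(\mu)$.

## 5 Conclusion

This paper identifies the exact efficiency bound for combining nested regression models under normal heteroskedastic errors, when the bound is large relative to the variances. A Mallows criterion applied to minimum variance estimators under bias budgets attains it for every design, given a consistent variance estimator of limited complexity. Least squares averaging and GLS averaging attain it in special designs and can otherwise miss it by a factor of order $\kappa$.

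Several questions remain. The estimator solves polynomially many semidefinite programs for fixed $\varepsilon$ and $\kappa$, but the degree is large. We have not studied it numerically, and a faster algorithm would be valuable. We do not know whether $\kappa^{10}$ in Theorem 2 can be replaced by a power of $\log\kappa$. Heavy-tailed errors and non-nested models are not covered.

## A Mathematical appendix

The letter $C$ denotes constants that depend at most on $c_0$. We use two concentration results. Under Assumption 1, for a matrix $F$, a vector $f$ and $x>0$, each of the inequalities
$$|\zeta'F\zeta-trF|\le C(\|F\|_F\sqrt x+\|F\|x),\qquad|f'\zeta|\le C\|f\|\sqrt x \tag{6}$$
fails with probability at most $2e^{-x}$. The first is Theorem 1.1 of Rudelson and Vershynin (2013), and the second is Hoeffding's inequality. For standard normal $\zeta$ and $F\succeq0$, Lemma 1 of Laurent and Massart (2000) gives
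$$P(\zeta'F\zeta>trF+2\|F\|_F\sqrt x+2\|F\|x)\le e^{-x}. \tag{7}$$

### A.1 Preliminary lemmas

**Lemma 2.** *(i) If $L=L_D(A)$ or $L=G_D(W)$, then $U=D^{-1/2}LD^{1/2}$ is symmetric with eigenvalues in $[0,1]$. Hence $LD$ is symmetric positive semidefinite, $\|LD^{1/2}\|^2\le\|D\|$ and $\|I-L\|^2\le\kappa_D$.*

*(ii) $tr(L_D((1+\varepsilon)A)D)\le V_D(A)/\varepsilon$.*

*Proof.* (i) For $G_D(W)$, the matrix $U$ is an average of orthogonal projections. For $L=L_D(A)$, optimality gives
$$\langle L,\tilde L-L\rangle_D\ge0\quad\text{for all }\tilde L\in\mathcal C(A). \tag{8}$$
For any orthogonal matrix $O$ we may take $\tilde L=I-O(I-L)$. With $F=LD(I-L)'$, (8) becomes $trF\ge tr(FO')$. Thus $trF$ equals the sum of the singular values of $F$, so $F$ is symmetric positive semidefinite. It follows that $LD=F+LDL'$ is symmetric, and so is $U$. Finally, $U-U^2=D^{-1/2}FD^{-1/2}\succeq0$.

(ii) Let $\gamma=\sqrt{1+\varepsilon}$, $L_1=L_D(A)$ and $L_2=L_D(\gamma^2A)$. Apply (8) to $L_2$ with $\tilde L=I-\gamma(I-L_1)\in\mathcal C(\gamma^2A)$. This gives
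$$(\gamma-1)\,tr(L_2D)\le\gamma\langle L_2,L_1\rangle_D-|L_2|_D^2\le\gamma^2V_D(A)/4 .$$
The claim follows because $\gamma-1=\varepsilon/(\gamma+1)$ and $\gamma^2(\gamma+1)\le4$. □

For $S\succeq0$, let $Z(S)=\Omega-\Omega(S+\Omega)^{-1}\Omega$. Under normal errors this is the posterior covariance for the prior $N(0,S)$. Put
$$\phi(S)=trZ(S)=\min_L\big\{tr((I-L)S(I-L)')+|L|_\Omega^2\big\}.$$
The minimum is attained at $L=S(S+\Omega)^{-1}$, for which $\|I-L\|^2\le\kappa$. The function $\phi$ is concave, and $\phi(0)=0$. Let
$$\mathcal S=\{S\succeq0:\ tr((I-P_m)S)\le b_m(\mu),\ m=0,\dots,M\}.$$

**Lemma 3.** $R^*(\mu)=\max_{S\in\mathcal S}\phi(S)$.

*Proof.* The set $\mathcal S$ is compact and convex. The expression defining $\phi$ is convex in $L$ and affine in $S$, so the minimax theorem allows us to maximize over $S$ first. By semidefinite duality,
$$\max_{S\in\mathcal S}tr((I-L)'(I-L)S)=\inf\Big\{\sum_ma_mb_m(\mu):\ a_m\ge0,\ \sum_ma_m(I-P_m)\succeq(I-L)'(I-L)\Big\}.$$
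There is no gap, because the right-hand problem is strictly feasible for large $a_0$. Adding $|L|_\Omega^2$ and minimizing over $L$ gives (2). □

### A.2 Proof of Theorem 1

*Proof.* Write $R=R^*(\mu)$ and $b_m=b_m(\mu)$, and take $S\in\mathcal S$ with $\phi(S)=R$. The first three steps modify the prior $N(0,S)$ so that it concentrates on $\mathcal B(\mu)$.

**Step 1: small approximation errors.** Let $\tau=\varepsilon^2R/\kappa$. Let $P=P_m$ for the first $m$ with $b_m\le\tau$, where $b_{M+1}=0$. Then $S_1=PSP\in\mathcal S$. Use the matrix $L$ that is optimal for $S_1$ under the prior $N(0,S)$, and split the mean as $P\nu+(I-P)\nu$. Minkowski's inequality gives $\sqrt R\le\sqrt{\phi(S_1)}+\sqrt{\kappa\tau}$. Hence
$$(1-\varepsilon)^2R\le\phi(S_1)\le R .$$

**Step 2: large approximation errors.** Write $S_1=\Omega^{1/2}U\Omega^{1/2}$ and put $S_2=\Omega^{1/2}U(I+\varepsilon U)^{-1}\Omega^{1/2}$. Then
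$$Z(S_1)=\Omega^{1/2}U(I+U)^{-1}\Omega^{1/2},\qquad Z(S_2)=\Omega^{1/2}U(I+(1+\varepsilon)U)^{-1}\Omega^{1/2}.$$
Comparing these functions of $U$ gives
$$S_2\preceq S_1,\qquad trS_2\le\phi(S_1)/\varepsilon\le R/\varepsilon,\qquad\phi(S_2)\ge\phi(S_1)/(1+\varepsilon)\ge(1-3\varepsilon)R .$$

**Step 3: intermediate approximation errors.** Group the indices with $\tau<b_m\le R/\varepsilon^2$ according to the interval $(\tau(1+\varepsilon)^{g-1},\tau(1+\varepsilon)^g]$ that contains $b_m$. At most $J$ groups are nonempty. For each, let $m_g$ be its smallest index and $Q_g=S_2^{1/2}(I-P_{m_g})S_2^{1/2}$, so that $trQ_g\le b_{m_g}$.

Let $x=\log((J+1)/\varepsilon)$ and $q=16x/\varepsilon^2$. Each $Q_g$ has at most $q$ eigenvalues above $b_{m_g}/q$. Let $\Pi$ project on the orthogonal complement of all the corresponding eigenvectors, so that $I-\Pi$ has rank at most $Jq$. Our prior is the law of
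$$\nu=(1+\varepsilon)^{-1}S_2^{1/2}\Pi\zeta,\qquad\zeta\sim N(0,I).$$
Denote its covariance by $S_3$.

The matrix $\Pi Q_g\Pi$ has trace at most $b_{m_g}$, operator norm at most $b_{m_g}/q$ and Frobenius norm at most $b_{m_g}/\sqrt q$. By (7), with probability at least $1-\varepsilon$ we have $\zeta'\Pi Q_g\Pi\zeta\le(1+\varepsilon)b_{m_g}$ for all $g$. For every $m$ in group $g$, it then holds that
$$b_m(\nu)\le b_{m_g}(\nu)\le b_{m_g}/(1+\varepsilon)\le b_m .$$
The constraints with $b_m\le\tau$ hold because $\nu$ is in the range of $P$. Those with $b_m>R/\varepsilon^2$ hold when $\|\nu\|^2\le R/\varepsilon^2$, which has probability at least $1-\varepsilon$ by Markov's inequality. Thus $P(\nu\in\mathcal B(\mu))\ge1-2\varepsilon$.

The difference $Z(S_2)-Z(S_2^{1/2}\Pi S_2^{1/2})$ lies between $0$ and $\Omega$ and has rank at most $Jq$. Its trace is at most $Jq\bar\sigma^2\le\varepsilon R$, by (3). Concavity of $\phi$ now gives
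$$\phi(S_3)\ge(1+\varepsilon)^{-2}(1-4\varepsilon)R\ge(1-6\varepsilon)R .$$

**Step 4: the posterior.** Given $Y=\nu+e$, the vector $\nu$ is normal with covariance $Z(S_3)\preceq\Omega$. By Anderson (1955), a ball of given radius has the largest posterior probability when it is centered at the posterior mean. The squared distance of $\nu$ from that mean has expectation $\phi(S_3)$ and variance at most $2\bar\sigma^2\phi(S_3)$. Chebyshev's inequality and (3) give
$$P\big(\|\tilde\mu-\nu\|^2\le(1-\varepsilon)\phi(S_3)\big)\le\frac{2\bar\sigma^2}{\varepsilon^2\phi(S_3)}\le\frac\varepsilon2 .$$
Conditionally on $\nu\in\mathcal B(\mu)$, this probability is at most $\varepsilon$. It is therefore at most $\varepsilon$ at some point of $\mathcal B(\mu)$. Since $(1-\varepsilon)\phi(S_3)\ge(1-7\varepsilon)R$, the theorem follows. □

### A.3 Proof of Lemma 1

*Proof.* Rescale so that $\|D\|=1$. In this proof write $\kappa=\kappa_D$, $V=V_D$ and $|\cdot|=|\cdot|_D$. Then $\|L\|_F^2/\kappa\le|L|^2\le\|L\|_F^2$.

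Suppose that $L\in\mathcal C(A)$ and that $P$ is a spectral projection of $A$, of rank $k$, for eigenvalues at most $\alpha<1$. Then
$$\|(I-L)P\|_F^2\le k\alpha,\qquad|L|^2\ge\|LP\|_F^2/\kappa\ge(1-\sqrt\alpha)^2k/\kappa. \tag{9}$$

A budget is an increasing step function of the model index. We first round its values and then the positions of its jumps.

**Step 1: rounding the values.** Fix $A$ with $V(A)\le r$, and let $L=L_D(A)$ and $B=I-L$. Let $\Pi$ be the spectral projection of $A$ for eigenvalues at most $\kappa/\varepsilon$. Lemma 2 gives $\|B\|^2\le\kappa$, so for every vector $u$,
$$\|Bu\|^2\le(1+\varepsilon)u'\Pi A\Pi u+(1+1/\varepsilon)\kappa\|(I-\Pi)u\|^2=u'A_1u .$$
Here $A_1$ replaces each eigenvalue $\alpha$ of $A$ by $(1+\varepsilon)\min(\alpha,\kappa/\varepsilon)$. Thus $L\in\mathcal C(A_1)$.

Let $P$ be the spectral projection of $A_1$ for eigenvalues at most $\varepsilon^2/\kappa$, and put $A_2=A_1(I-P)\in\mathcal A$. The matrix $L+BP=I-B(I-P)$ belongs to $\mathcal C(A_2)$. By (9), $|BP|\le\varepsilon|L|/(1-\varepsilon)$. Hence
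$$V(A_2)\le(1-\varepsilon)^{-2}V(A)\le V(A)+3\varepsilon r\le1.3r .$$

Round the nonzero eigenvalues of $A_2$ up to integer powers of $1+\varepsilon$, call the result $A_3$, and put $\bar A=(1+\varepsilon)A_3$. Then
$$\bar A\preceq(1+\varepsilon)^3A,\qquad V(\bar A)\le V(A)+3\varepsilon r\le1.3r. \tag{10}$$
Applying (9) to $A_3$ with $\alpha=1/(1+\varepsilon)$ shows that $\bar A$ has at most $K=7\kappa r/\varepsilon^2$ eigenvalues below one.

Let $\gamma_1<\dots<\gamma_N$ be the integer powers of $1+\varepsilon$ in $[\varepsilon^2/\kappa,2\kappa/\varepsilon]$, and let $\gamma_0=0$. Then $N\le C\varepsilon^{-1}\log(\kappa/\varepsilon)$, and
$$\bar A=\sum_{l=1}^N(\gamma_l-\gamma_{l-1})(I-P_{m_l}),\qquad0\le m_1\le\dots\le m_N\le M+1, \tag{11}$$
where $k_{m_l}\le K$ whenever $\gamma_l\le1$.

**Step 2: rounding the positions.** Let $\mathcal I_0=\{m:k_m\le K\}\cup\{M+1\}$. For an index set $\mathcal I\supset\mathcal I_0$, define $A(\mathcal I)$ by replacing each $m_l$ in (11) with $m_l^+=\min\{m\in\mathcal I:m\ge m_l\}$. Then $A(\mathcal I)\preceq\bar A$, and $A(\mathcal I)$ increases with $\mathcal I$. The indices with $\gamma_l\le1$ do not move.

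We construct increasing sets $\mathcal I_t$ recursively. Let $L_t=L_D(A(\mathcal I_t))$, $v_t=|L_t|^2$ and $Z_t=L_tD$. The sequence $v_t$ is nonincreasing. For the $l$ with $\gamma_l=1$, we have $P_{m_l}\in\mathcal C(A(\mathcal I_0))$, so $v_0\le K$. By Lemma 2, $Z_t$ is symmetric. The function
$$F_t(m)=\|P_mZ_t\|_F^2=\sum_{j\le m}\|\Delta_jZ_t\|_F^2$$
is nondecreasing and bounded by $\|Z_t\|_F^2\le v_t\le K$.

Put $\tau=\varepsilon^2r^2/(32NK)$. Form $\mathcal I_{t+1}$ by adding to $\mathcal I_t$ both $j-1$ and $j$ whenever $(F_t(j-1),F_t(j)]$ contains a multiple of $\tau$. At most $2K/\tau$ indices are added. Computing $m_l^+$ in $\mathcal I_{t+1}$, we have
$$F_t(m_l^+)-F_t(m_l)\le\tau, \tag{12}$$
since otherwise an index in $[m_l,m_l^+)$ would have been added.

**Step 3: each round reduces the variance.** Let $Q$ be the sum of the $\Delta_j$ with $j\in\bigcup_l(m_l,m_l^+]$, where $m_l^+$ is computed in $\mathcal I_{t+1}$. By (12), $\|QZ_t\|_F^2\le N\tau$. The matrix $A(\mathcal I_{t+1})$ agrees with $\bar A$ on the range of $I-Q$. On the range of $Q$ its eigenvalues are at least one, because only indices with $\gamma_l>1$ move.

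Let $\bar L=L_D(\bar A)$ and $\tilde L=(I-Q)\bar L(I-Q)$. Since $I-\tilde L=Q+(I-Q)(I-\bar L)(I-Q)$, we have
$$(I-\tilde L)'(I-\tilde L)\preceq Q+(I-Q)\bar A(I-Q)\preceq A(\mathcal I_{t+1}).$$
Hence both $L_t$ and $\tilde L$ lie in the convex set $\mathcal C(A(\mathcal I_{t+1}))$. Also $|\tilde L|^2\le\|\bar L\|_F^2\le1.3\kappa r\le K$.

By the symmetry of $Z_t$, we have $\|Z_t-(I-Q)Z_t(I-Q)\|_F^2\le2N\tau$. Therefore
$$\langle L_t,\tilde L\rangle_D=tr\big((I-Q)Z_t(I-Q)\bar L'\big)\le\langle L_t,\bar L\rangle_D+\sqrt{2N\tau K}\le\frac{v_t+V(\bar A)}2+\frac{\varepsilon r}4 .$$
If $v_t>V(\bar A)+\varepsilon r$, it follows that $\langle L_t,L_t-\tilde L\rangle_D\ge\varepsilon r/4$. As in the method of Frank and Wolfe (1956), move from $L_t$ toward $\tilde L$ by the fraction $\theta=\varepsilon r/(16K)$. This gives
$$v_{t+1}\le|L_t-\theta(L_t-\tilde L)|^2\le v_t-\frac{\theta\varepsilon r}2+4K\theta^2=v_t-\frac{\varepsilon^2r^2}{64K}.$$
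After $T=\lceil64K^2/(\varepsilon r)^2\rceil\le C\kappa^2/\varepsilon^6$ rounds, we must therefore have $v_T\le V(\bar A)+\varepsilon r$. By (10), $A^-=A(\mathcal I_T)$ satisfies (i).

**Step 4: counting.** Let $\bar A$ range over the matrices of the form (11) that have $V(\bar A)\le1.3r$ and at most $K$ eigenvalues below one. Define $\mathcal A_r(D)$ as the set of the resulting $A(\mathcal I_T)$. Each is again of the form (11), so there are at most $(M+2)^N$ of them. This is the second bound in (ii).

For the first bound, every $\mathcal I_t$ with $t\le T$ has at most $K+2+NT^2$ elements. The set $\mathcal I_0$ does not depend on $\bar A$. Given $\mathcal I_t$, there are at most $|\mathcal I_t|^N$ possible values of $A(\mathcal I_t)$, and the two together determine $\mathcal I_{t+1}$. Hence
$$\log|\mathcal A_r(D)|\le N(T+1)\log(K+2+NT^2)\le C(\kappa/\varepsilon)^8\log(2r).\qquad\square$$

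### A.4 Proof of Theorem 2

*Proof.* For $D\in\mathcal D$, we have $(1-\varepsilon^2)D\preceq\Omega\preceq(1+\varepsilon^2)D$ and $\kappa_D\le2\kappa$. For $L\in\mathcal L_r(D)$, Lemma 2 gives $\|L\Gamma\|^2\le2\bar\sigma^2$ and
$$|tr(L\Omega)-tr(LD)|=|tr(LD(D^{-1}\Omega-I))|\le\varepsilon^2tr(LD). \tag{13}$$

**Step 1: the GLS averages.** Let $G=G_D(W)$ with $W\in\mathcal H(\varepsilon)$, and let $U=D^{-1/2}GD^{1/2}$. Since $U$ averages nested orthogonal projections, its nonzero eigenvalues are at least $\varepsilon$. Hence
$$tr(GD)=tr(DU)\le tr(DU^2)/\varepsilon=|G|_D^2/\varepsilon. \tag{14}$$
If $w_m>0$, then $|G|_D^2\ge\varepsilon^2k_m\|D\|/\kappa_D$. The number of GLS averages in $\mathcal L_r(D)$ is thus at most $\min\{M+2,\,1+\kappa_Dr/\varepsilon^2\}^{1/\varepsilon}$. So the bound in Lemma 1(ii) also holds for $\mathcal L_r(D)$.

**Step 2: concentration.** Write $\ell(L)=\|LY-\mu\|^2$, $\rho(L)=E\ell(L)$ and $c(L)=\|Y-LY\|^2+2tr(L\Omega)-\|e\|^2$. Then
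$$\ell(L)-\rho(L)=-2e'L'(I-L)\mu+(\|Le\|^2-|L|_\Omega^2),$$
$$c(L)-\ell(L)=2e'(I-L)\mu-2(e'Le-tr(L\Omega)).$$
These are linear and centered quadratic forms in $\zeta$. The squared norms of the vectors and the squared Frobenius norms of the matrices are at most $C\bar\sigma^2\rho(L)$. The operator norms are at most $C\bar\sigma^2$. By (6), with probability at least $1-8e^{-x}$ both differences are bounded in absolute value by
$$C(\bar\sigma\sqrt{\rho(L)x}+\bar\sigma^2x)\le\varepsilon\rho(L)+C\bar\sigma^2x/\varepsilon .$$

Take $x=t+\log|\mathcal D|+\log(r|\mathcal L_r(D)|)$. Since the sum of $1/r$ over the powers of two is 2, these bounds hold for all $D$, $r$ and $L$ with probability at least $1-16e^{-t}$. Step 1 and the inequality $a\log(2r)\le a'r+a\log(2a/a')$ for $a,a'>0$ give
$$C\bar\sigma^2x/\varepsilon\le u_r:=\varepsilon r\|D\|/8+\Theta,\qquad\Theta=C\bar\sigma^2\{\varepsilon^{-10}\Lambda+\varepsilon^{-1}(t+\log|\mathcal D|)\}.$$
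On this event,
$$|\ell(L)-\rho(L)|\le\varepsilon\rho(L)+u_r,\qquad|c(L)-\ell(L)|\le2\varepsilon\ell(L)+2u_r. \tag{15}$$

**Step 3: the basic inequality.** Suppose also that $\hat\Omega=D\in\mathcal D$. By (13),
$$0\le C_p(L,r)-\|e\|^2-c(L)-\varepsilon r\|D\|\le4\varepsilon^2tr(LD).$$
Combining this with (15) and $C_p(\hat L,\hat r)\le C_p(L,r)$, we obtain, for all $r$ and $L\in\mathcal L_r(D)$,
$$(1-2\varepsilon)\ell(\hat L)\le(1+2\varepsilon)\ell(L)+4\varepsilon^2tr(LD)+2\varepsilon r\|D\|+4\Theta. \tag{16}$$

**Step 4: the two comparisons.** Given $A\in\mathcal A$, take the smallest $r\in\{1,2,4,\dots\}$ with $V_D(A)\le r\|D\|$. Then $r\|D\|\le2V_D(A)+\|D\|$. Take $A^-$ from Lemma 1 and let $L=L_D((1+\varepsilon)A^-)$. We have
$$V_D(A^-)\le(1+C\varepsilon)V_\Omega(A)+C\bar\sigma^2,\qquad\rho(L)\le(1+\varepsilon)^4\mu'A\mu+(1+\varepsilon^2)V_D(A^-).$$
Lemma 2(ii) gives $tr(LD)\le V_D(A^-)/\varepsilon$. By (15) and (16),
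$$\ell(\hat L)\le(1+C\varepsilon)\{\mu'A\mu+V_\Omega(A)\}+C\Theta .$$
Taking the infimum over $A$ gives the comparison with $R^*(\mu)$.

Given $W\in\mathcal H(\varepsilon)$, let $L=G_D(W)$ and take the smallest $r$ with $|L|_D^2\le r\|D\|$. Then $r\|D\|\le2|L|_D^2+\|D\|$, while (15) gives $|L|_D^2\le1.2(\ell(L)+u_r)$. Together these imply that $|L|_D^2$ and $r\|D\|$ are at most $C(\ell(L)+\Theta)$. Now (14) and (16) give $\ell(\hat L)\le(1+C\varepsilon)\ell(L)+C\Theta$. □

### A.5 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Apply Theorem 2 with $\mathcal D=\mathcal D_n$ and $t=1/\varepsilon_n$. The remainder is $o(R^*(\mu))$, and the exceptional probability tends to zero. The right-hand side of (3) is at most $C\bar\sigma^2\varepsilon_n^{-10}\Lambda$, so Theorem 1 applies for large $n$. □

*Proof of Proposition 1.* The residual vector $\hat e=(I-P_{m_n})Y$ satisfies
$$\|\hat e-e\|^2=b_{m_n}(\mu)+\|P_{m_n}e\|^2=o_p(n/p_n).$$
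Hence the root mean squares of $\hat e_i$ and $e_i$ within a cube differ by $o_p(1)$, uniformly over the cubes. By (6) and $p_n\log n=o(n)$, the cube means of $e_i^2$ differ from those of $v(z_i)$ by $o_p(1)$, also uniformly.

As $v$ is uniformly continuous and bounded away from zero, $\|\hat\Omega^{-1}\Omega-I\|\to_p0$. Choose $\delta_n\to0$ that bounds this quantity with probability approaching one. At most $Cp_n$ rounded values in each cube are compatible with that bound. Thus $\log|\mathcal D_n|\le Cp_n\log p_n=o(\xi_n)$. □

### A.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* (i) Choose an orthonormal basis $\{q_i\}$ that consists of bases of the ranges of the $\Delta_j$. Let $s_j^+$ and $s_j^-$ be the sums of $q_i'\Omega q_i$ and of $1/(q_i'\Omega^{-1}q_i)$ over block $j$. Define
$$R^\pm=\min_{1\ge\lambda_1\ge\dots\ge\lambda_{M+1}\ge0}\ \sum_j\{(1-\lambda_j)^2\|\Delta_j\mu\|^2+\lambda_j^2s_j^\pm\}.$$
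Then $R^+=R_{LS}(\mu)$, and (1) gives $R^*(\mu)\le R^+$.

Let $A=\sum_j\alpha_j\Delta_j\in\mathcal A$ and $L\in\mathcal C(A)$, and put $\lambda_j=\max(1-\sqrt{\alpha_j},0)$. For $q_i$ in block $j$, we have $q_i'Lq_i\ge1-\sqrt{\alpha_j}$. By the Cauchy–Schwarz inequality,
$$|L|_\Omega^2=\sum_iq_i'L\Omega L'q_i\ge\sum_i\frac{(q_i'Lq_i)^2}{q_i'\Omega^{-1}q_i}\ge\sum_j\lambda_j^2s_j^- .$$
Since $\alpha_j\ge(1-\lambda_j)^2$, we conclude that
$$R^-\le R^*(\mu)\le R^+. \tag{17}$$

Kantorovich's inequality states that $(q'\Omega q)(q'\Omega^{-1}q)\le(\kappa+1)^2/(4\kappa)$ for unit vectors $q$. With (17), it gives the bound on $R_{LS}$. If $\Omega$ commutes with the $P_m$, the $q_i$ can be chosen as its eigenvectors, and then $R^-=R^+$.

For sharpness, take $n=2$, $X_1=(1,1)'$, $\Omega=diag(1,1/\kappa)$ and $\mu=\theta X_1$. Then $R^*(\mu)$ is at most the GLS variance $2/(1+\kappa)$, while $R_{LS}(\mu)\to(1+1/\kappa)/2$ as $\theta\to\infty$.

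Now let $G=G_\Omega(W)$. After whitening, the $G_{m,\Omega}$ are nested orthogonal projections, so (1) applies to them. For every $u$,
$$\|\Omega^{-1/2}(I-G)u\|^2=\sum_ma_m(W)\|\Omega^{-1/2}(I-G_{m,\Omega})u\|^2\le\sum_ma_m(W)\|\Omega^{-1/2}(I-P_m)u\|^2, \tag{18}$$
and
$$E\|\Omega^{-1/2}Ge\|^2=\sum_j\lambda_j^2(k_j-k_{j-1}). \tag{19}$$
So the squared bias of $GY$ is at most $\kappa\|(I-P(W))\mu\|^2$, and its variance is at most $\kappa\sum_j\lambda_j^2s_j^-$. Hence $R_{GLS}(\mu)\le\kappa R^-\le\kappa R^*(\mu)$.

(ii) Arrange the observations in pairs, each with variances $(1,1/\kappa)$. There are $\kappa p$ pairs of a first type and $p$ of a second. Model 1 has one regressor for each pair, which vanishes outside that pair. It equals $(1,1)'$ in the first type and $(1,\kappa^{-1/2})'$ in the second. Model 2 adds regressors that saturate the pairs of the first type.

In a pair of the second type, let $x$ and $d$ be the unit vectors in the directions $(1,\kappa^{-1/2})'$ and $(-\kappa^{-1/2},1)'$. Least squares in model 1 maps $d$ to zero. GLS maps it to $cx$, where $c=(\kappa^{1/2}-\kappa^{-1/2})/2$ and $c^2\ge9\kappa/64$. Set $\mu=d-cx$ in these pairs and $\mu=0$ in the others. Then $b_1(\mu)=p$.

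Let $L$ fit model 1 by GLS in the first type of pair and by least squares in the second. In the first type, $I-L=(\kappa,-1)'(1,-1)/(1+\kappa)$, whose squared norm is at most 2. Thus $L\in\mathcal C(2(I-P_1))$. Also $|L|_\Omega^2\le2\kappa p/(1+\kappa)+p\le3p$. Hence $R^*(\mu)\le5p$.

Consider any convex combination of the fits, and let $u$ be its total weight on the null model and on $G_{1,\Omega}$. In a pair of the first type, its $(1,1)$ entry is at least $(1-u)/2$, so its variance there is at least $(1-u)^2/4$. In a pair of the second type, the bias along $x$ equals $c$ for the null model, $G_{1,\Omega}$ and $G_{2,\Omega}$, and is zero for the other fits. The risk is therefore at least
$$\frac{\kappa p}4\Big\{(1-u)^2+\frac9{16}u^2\Big\}\ge0.09\,\kappa p.\qquad\square$$

*Proof of Theorem 5.* By (5), $s_j^-\ge(k_j-k_{j-1})/((1+\eta_n)h_n)$ for $j\le M$. So (17) gives $R_h(\mu)\le(1+\eta_n)R^*(\mu)$.

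Let $W$ attain $R_h(\mu)$, with $w_{M+1}=0$. Put $G=G_\Omega(W)$ and $c_n=(1+\eta_n)/(1-\eta_n)$. For $u$ in the range of $P_M$, (5) and (18) give $\|(I-G)u\|^2\le c_n\|(I-P(W))u\|^2$. By (5) and (19),
$$|G|_\Omega^2\le c_n\sum_{j\le M}\lambda_j^2(k_j-k_{j-1})/h_n .$$
Since $\|I-G\|^2\le\kappa$, for $0<\theta\le1/c_n$ we have $G\in\mathcal C(A)$ with
$$A=(1+\theta)c_n\sum_{j\le M}(1-\lambda_j)^2\Delta_j+(1+1/\theta)\kappa\Delta_{M+1}\in\mathcal A .$$
Both $R^*(\mu)$ and the maximum risk of $GY$ over $\mathcal B(\mu)$ are thus at most
$$\mu'A\mu+|G|_\Omega^2\le(1+\theta)c_nR_h(\mu)+(1+1/\theta)\kappa b_M(\mu).$$
Let $n\to\infty$ and then $\theta\to0$. □

### A.7 An example with a rapidly growing variance ratio

Fix a small $\gamma>0$ and take $p$ independent pairs
$$y_{1l}=\theta_l+\zeta_l,\qquad y_{2l}=\gamma^l(\beta_l+\zeta_l+\gamma\zeta_l'),\qquad l=1,\dots,p,$$
where all the $\zeta_l$ and $\zeta_l'$ are independent standard normal. Then $1\le\bar\sigma^2\le2$, and $\log\kappa$ is of order $p$. Rotating each pair makes $\Omega$ diagonal without changing the problem. Model 1 spans the first coordinates of all pairs, and the later models add the second coordinates in order.

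Let $\mu$ have $\beta_l=1$ and $\theta_l=\theta$. The diagonal matrix with entries $\theta^2$ and $\gamma^{2l}$ belongs to $\mathcal S$. Under this prior, the posterior variance of $\theta_l$ tends to $1-1/(2+\gamma^2)>1/2$ as $\theta\to\infty$. For large $\theta$, Lemma 3 therefore gives $p/2\le R^*(\mu)\le tr\,\Omega\le2p$.

On $\mathcal B(\mu)$ we have $|\beta_l|\le(1-\gamma^2)^{-1/2}$. Put $z_l=y_{2l}/\gamma^l$ and estimate $\theta_l$ by $y_{1l}-z_l+\tanh z_l$. The error is $\tanh z_l-\beta_l-\gamma\zeta_l'$. As $\gamma\to0$, its largest mean square tends to
$$\sup_{|\beta|\le1}E(\tanh(\beta+\zeta_1)-\beta)^2<0.451$$
(Casella and Strawderman, 1981). Estimating the second coordinates by zero adds at most $\gamma^2/(1-\gamma^2)$ in total. For small $\gamma$ and every $p$, the minimax risk is thus below $0.46p\le0.92R^*(\mu)$.
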